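# Limits of Restricted Robust Optimization over Uniform Matroid: Polygonal and Curved Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yaman, Karaşan and Pınar considered selecting $p$ out of $n$ items with minmax regret when at most $r$ profits may fall below the upper ends of their intervals. They gave a compact mixed-integer formulation and an $O(n^3)$ algorithm. We ask how far these results extend when a profit that falls by a fraction $z$ of its interval is charged $\psi(z)$ against the budget $r$. Here $\psi$ is continuous, convex and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$, and their problem is the case $\psi(z)=z$.

For every fixed piecewise polynomial $\psi$ with rational data we prove a dichotomy: the problem is polynomially solvable if $\psi$ is piecewise linear, and $\Sigma_2^p$-hard otherwise. In the second case no mixed-integer linear formulation can be constructed in polynomial time unless the polynomial hierarchy collapses. For $\psi(z)=z^q$ with rational $q>1$, the problem is both $\Sigma_2^p$-hard and strongly NP-hard for every fixed $r\ge1$. When the budget limits the total amount lost, it is $\Sigma_2^p$-complete and strongly NP-hard.

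**Key words.** Maximization over uniform matroid, $r$-restricted robust deviation, budgeted uncertainty, polynomial hierarchy.

## 1 Introduction

This paper aims to locate the limits of the $r$-restricted robust deviation criterion of Yaman, Karaşan and Pınar [17], on the problem for which it was introduced: selecting $p$ items out of $n$ with maximum total profit. When each profit varies in an interval, Averbakh [1] and Conde [9] showed that a minmax regret solution can be found in polynomial time. Following Bertsimas and Sim [4], the authors of [17] allowed at most $r$ profits to leave their upper bounds. They obtained a mixed-integer linear program (MIP) with $O(n)$ variables and constraints, and an $O(n^3)$ algorithm. Goerigk and Hartisch [12] proved polynomial solvability for selection from several disjoint classes.

Counting deviations is only one way to exclude pessimistic scenarios. One may treat small and large deviations differently, as in multi-band uncertainty [5]. One may also intersect the box of intervals with an ellipsoid [2], or bound the total amount lost [8, 13]. It is natural to ask which such restrictions preserve the two results of [17].

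The closest negative result that we know is due to Chassein and Goerigk [7]. For unconstrained 0–1 optimization under an axis-parallel ellipsoid, they showed that evaluating the regret is NP-hard, although an optimal solution is easy to find by symmetry. They proved NP-hardness of optimization for general ellipsoids and for shortest paths. Interval minmax regret problems are known to be $\Sigma_2^p$-complete for knapsack [10] and for many other problems [15], but there the deterministic problem is already NP-hard. Ours is solvable in linear time.

We study the budgets $\sum_i\psi(z_i)\le r$, where $z_i$ is the fraction of its interval by which profit $i$ falls and $\psi$ is convex. All these models agree on the scenarios in which every profit is at an end of its interval. They differ only in the charge for a partial deviation, and this charge decides the complexity.

For a fixed rational piecewise linear $\psi$ the problem remains polynomial, with a degree that depends on $\psi$ (Theorem 1). A single efficiently computable arc with positive second derivative makes it $\Sigma_2^p$-hard, when $r$ is part of the input and the data are in binary (Theorem 2). This applies to $(1-\theta)z+\theta z^2$ for every rational $\theta\in(0,1]$, so hard models lie arbitrarily close to that of [17]. For the powers $z^q$ with rational $q>1$, $\Sigma_2^p$-hardness holds for every fixed $r$, and NP-hardness holds with polynomially bounded data (Theorem 4). A bound on the total loss gives the same two kinds of hardness (Theorem 3).

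Section 2 contains the definitions. Section 3 gives the algorithm and Section 4 the matching lower bound. Section 5 treats fixed budgets, small data and the total loss, and Section 6 concludes.

## 2 Background

Let $N$ be a set of $n$ items and $F$ the family of its $p$-subsets. The profit of item $i$ lies in $[l_i,u_i]$, and $w_i=u_i-l_i$. The data are rational. For a vector $a$ we write $a(X)=\sum_{i\in X}a_i$. Given a scenario set $S$, the robust deviation of $X\in F$ is
$$d(X)=\max_{c\in S}\ \max_{Y\in F}\ \bigl(c(Y)-c(X)\bigr).$$
Shifting all intervals by one constant does not change $d$, so the negative profits used below are inessential.

**Definition 1** A *budget function* is a continuous, convex, nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. For an integer $1\le r\le n$, let
$$S_\psi(r)=\Bigl\{(u_i-w_iz_i)_{i\in N}:\ z\in[0,1]^N,\ \sum_{i\in N}\psi(z_i)\le r\Bigr\}.$$
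Problem $\psi$-RRD is to minimize $d(X)$ over $F$ for $S=S_\psi(r)$.

**Definition 2** The *total loss problem* TL-RD is to minimize $d(X)$ over $F$ for $S=\{c:\ l\le c\le u,\ \sum_i(u_i-c_i)\le\Gamma\}$, where $\Gamma\ge0$ is given.

Unless we say otherwise, $\psi$ is fixed and $r$ is part of the input. Hardness refers to deciding whether the optimal value is at most a given rational number.

For $Z\subseteq N$, let $h(Z)=\max_{c\in S}(u(Z)-c(Z))$ be the largest loss that $Z$ can suffer.

**Proposition 1** *In both problems,*
$$d(X)=\max_{Y\in F}\ \bigl(u(Y)-u(X)+h(X\setminus Y)\bigr).\tag{1}$$

**Proof.** Fix $Y$. Resetting $c_i$ to $u_i$ for all $i\notin X\setminus Y$ keeps $c$ in $S$ and does not decrease $c(Y)-c(X)$. The maximum over such scenarios is the expression in (1). □

For $\psi(z)=z$, the number $h(Z)$ is the sum of the $\min\{r,|Z|\}$ largest widths in $Z$. The same is true in the model of [17], so the two problems coincide. They also coincide with the problem for the constraint $\sum_i z_i^q\le r$ with $0<q<1$, since $z^q\ge z$ with equality at 0 and 1.

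**Definition 3** A budget function is *polygonal* if its graph consists of finitely many segments with rational endpoints. It is *curved* if there is a nondegenerate closed interval $I\subset(0,1)$ with rational endpoints such that:

a. $\psi$ is twice continuously differentiable on $I$, with $\psi''>0$;

b. for rational $z\in I$, the values $\psi(z)$ and $\psi'(z)$ can be computed within $2^{-b}$ in time polynomial in $b$ and the length of $z$.

A piecewise polynomial budget function with finitely many pieces, rational coefficients and rational breakpoints is either polygonal or curved. The function $z^q$ is curved for every rational $q>1$.

Our $\Sigma_2^p$-hardness proofs start from *Generalized Subset Sum* (GSS). Given $\alpha\in\mathbb Z^k$, $\beta\in\mathbb Z^{k'}$ and $\theta\in\mathbb Z$ in binary, it asks whether
$$\exists x\in\{0,1\}^k\ \ \forall y\in\{0,1\}^{k'}:\quad \alpha^Tx+\beta^Ty\ne\theta .$$
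GSS is $\Sigma_2^p$-complete [3]. We may assume $k,k'\ge1$. By complementing variables we may also assume $\alpha,\beta\ge0$.

## 3 Structural Results and an Algorithm for Polygonal Budgets

The algorithm of [17] rests on total unimodularity of the inner maximization. In this section we use a different certificate for a worst case, consisting of a bounded number of items.

Let $\psi$ be polygonal, and let $D$ be a positive integer such that $D\psi$ is integral at every breakpoint. For $s\in[0,D]$ put $\tau(s)=\max\{z:D\psi(z)\le s\}$. The function $\tau$ is increasing and is linear between consecutive integers, and
$$h(Z)=\max\Bigl\{\sum_{i\in Z}w_i\tau(s_i):\ s\in[0,D]^Z,\ \sum_{i\in Z}s_i\le Dr\Bigr\}.$$
On each unit cube of the integer grid, the objective is linear and the feasible region has integer vertices. Hence the maximum is attained at an integer point.

Give each item a *state* $\sigma_i\in\{*,0,1,\dots,D\}$. The state $*$ means that $i\in Y$. The state $j$ means that $i\notin Y$ and $s_i=j$. Put $e(*)=(1,0)$ and $e(j)=(0,j)$, and call $\sigma$ a *response* if
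$$\sum_{i\in N}e(\sigma_i)=\bigl(p,\ D\min\{r,n-p\}\bigr).$$
For $\xi\in\{0,1\}$ define
$$v_i(\xi,*)=u_i(1-\xi),\qquad v_i(\xi,j)=(w_i\tau(j)-u_i)\,\xi .$$
Raising a numerical state never lowers $v_i$, so nothing is lost by spending as much budget as possible. If $x$ is the incidence vector of $X$, then (1) becomes
$$d(X)=\max_{\sigma\text{ a response}}\ \sum_{i\in N}v_i(x_i,\sigma_i).\tag{2}$$

A *move* changes the state of one item $i$ to some $s'\ne\sigma_i$. Its *vector* is $e(s')-e(\sigma_i)$ and its *gain* is $v_i(x_i,s')-v_i(x_i,\sigma_i)$. Let $\kappa=5(4D+1)$. An *exchange* is a set of at most $\kappa$ moves on distinct items whose vectors sum to zero. It is *improving* if its total gain is positive.

We use the Steinitz lemma in the form of [14]: if vectors in $\mathbb R^k$ have norm at most 1, in any norm, and sum to zero, then they can be ordered so that every partial sum has norm at most $k$. Its application here follows Eisenbrand and Weismantel [11].

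**Proposition 2** *A response attains the maximum in (2) if and only if it admits no improving exchange.*

**Proof.** An exchange turns a response into a response, which gives necessity.

For sufficiency, suppose that $\sigma'$ is better than $\sigma$, and consider the moves leading from $\sigma$ to $\sigma'$. Their vectors lie in $[-1,1]\times[-D,D]$ and sum to zero. Order them so that all partial sums lie in $[-2,2]\times[-2D,2D]$. This box has $\kappa$ integer points. If there are more than $\kappa$ moves, two nonempty partial sums coincide, and the moves split into two smaller families with sum zero. Repeating this partitions the moves into exchanges. Their total gain is positive, so one of them is improving. □

A *label* for item $i$ is a pair $(x_i,\sigma_i)$. A *core* is a set $C$ of at most $\kappa(D+2)^2$ labelled items that admits no improving exchange within $C$.

For $i\notin C$, the label $(\xi,s)$ is *allowed* if the following holds for every $s'\ne s$: at least $\kappa$ items of $C$ have state $s$ and gain at least $v_i(\xi,s')-v_i(\xi,s)$ when moved to $s'$. A *completion* of $C$ gives allowed labels to all remaining items, in such a way that $\sum_ix_i=p$ and $\sigma$ is a response.

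**Proposition 3** *Let $x$ be the incidence vector of $X\in F$ and let $\sigma$ be a response. Then $\sigma$ attains the maximum in (2) if and only if $(x,\sigma)$ is a completion of some core.*

**Proof.** Suppose that a completion of $C$ has an improving exchange that moves an item $i\notin C$ from $s$ to $s'$. At least $\kappa$ items of $C$ can make the same change of state with at least the same gain. The exchange uses at most $\kappa-1$ of them, so we can replace $i$ by an unused one. Repeating this gives an improving exchange within $C$, a contradiction. By Proposition 2, $\sigma$ attains the maximum.

Conversely, let $\sigma$ attain the maximum. For each ordered pair $s\ne s'$, put into $C$ the $\kappa$ items of state $s$ with the largest gains for the move to $s'$. If there are fewer than $\kappa$ items of state $s$, take them all. With its present labels, $C$ is a core by Proposition 2. By construction, the label of every other item is allowed. □

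Thus every completion has value $\sum_iv_i(x_i,\sigma_i)=d(X)$, and every $X\in F$ occurs in some completion. For fixed $D$, the cores can be enumerated in $n^{O(D^3)}$ operations. For each core, dynamic programming over the items finds a completion of least value or shows that none exists. It only needs to record the partial sums of $x_i$ and $e(\sigma_i)$, so its table has $O(Dn^4)$ entries. Taking the best completion over all cores gives the following result.

**Theorem 1** *For every fixed polygonal budget function $\psi$, problem $\psi$-RRD is solvable in polynomial time, with $n^{O(D^3)}$ arithmetic operations.*

## 4 Solvability Status for Curved Budgets

In this section we show that one curved arc is enough for $\Sigma_2^p$-hardness. On such an arc, each item can be given its own preferred deviation. The regret then reaches a certain bound only if the preferred deviations of the items involved use up the budget exactly. Using a tangent to detect an exact subset sum is a familiar device; compare the evaluation problem in [7].

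**Proposition 4** *Let $\psi$ be curved. There are an interval $J\subset I$ with rational endpoints and positive rationals $\rho,\delta,\eta$, with $\eta\le1$, such that $[\rho-2\delta,\rho+2\delta]\subseteq\psi(J)$ and*
$$\psi(z)-\psi(\zeta)-\psi'(\zeta)(z-\zeta)\ \ge\ \eta\,(\psi(z)-\psi(\zeta))^2\qquad(\zeta\in J,\ z\in[0,1]).$$

**Proof.** Let $J$ be the middle third of $I$ and $\ell<1$ its length. Let $\psi''\ge\eta_0>0$ on $I$, and denote the left side by $B(z)$.

If $|z-\zeta|\le\ell$, then $B(z)\ge\eta_0(z-\zeta)^2/2$. Otherwise $B(z)\ge\eta_0\ell^2/2$, because $B$ is convex with its minimum at $\zeta$. In both cases $B(z)\ge\eta_0\ell^2(z-\zeta)^2/2$.

By convexity, every chord of $\psi$ with one end at $\zeta$ has slope between 0 and $1/(1-\zeta)\le1/\ell$. Hence any positive rational $\eta\le\min\{1,\eta_0\ell^4/2\}$ will do. Finally, $\psi$ is strictly increasing on $J$, so $\rho$ and $\delta$ exist. □

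**Theorem 2** *For every fixed curved budget function $\psi$, problem $\psi$-RRD is $\Sigma_2^p$-hard.*

**Proof.** Take an instance of GSS. Let $j\ge k'$ be the least integer for which $r=\rho(k+j)$ is an integer. We form two sets of items and attach an integer $b_i$ to each item.

- The set $E$ has $2k$ items, with numbers $k\alpha_1-\theta,\dots,k\alpha_k-\theta$ and $k$ copies of $-\theta$.
- The set $A$ has $k'+j$ items, with numbers $k\beta_1,\dots,k\beta_{k'}$ and $j$ zeros.

The sums of the $k$-subsets of $E$ are exactly the numbers $k(\alpha^Tx-\theta)$. The sums of the $j$-subsets of $A$ are exactly the numbers $k\beta^Ty$. Call a $k$-subset $P\subseteq E$ *good* if $b(P\cup Q)\ne0$ for every $j$-subset $Q\subseteq A$. The GSS instance is positive if and only if a good set exists.

*Construction.* Put
$$m=|E\cup A|,\qquad \varepsilon=\frac{\delta}{1+\sum_i|b_i|},\qquad \gamma=\frac{\eta\,\varepsilon^2}{16m^2}\le\frac\varepsilon4 .$$
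For $i\in E\cup A$, find a rational $\zeta_i\in J$ with
$$\rho+\varepsilon b_i-\frac{\gamma}{2m}\ \le\ \psi(\zeta_i)\ \le\ \rho+\varepsilon b_i.\tag{3}$$
This range lies in $\psi(J)$, and $\psi$ is increasing and Lipschitz on $J$. Bisection therefore finds $\zeta_i$ in polynomial time.

We first use real data and round them at the end. Define
$$w_i=\psi'(\zeta_i),\qquad B_i(z)=\psi(z)-\psi(\zeta_i)-w_i(z-\zeta_i),\qquad g_i=B_i(0)=w_i\zeta_i-\psi(\zeta_i).$$
Proposition 4 gives
$$B_i(z)\ge\eta\,(\psi(z)-\psi(\zeta_i))^2\qquad(0\le z\le1),\tag{4}$$
and in particular $g_i\ge0$.

Choose an integer $H>r+g(E\cup A)$. Set $u_i=g_i-H<0$ on $E$ and $u_i=g_i$ on $A$. Let $p=k+|A|$ and $V=r+kH$. Finally add $p+1$ *reserve* items with interval $[-W,0]$, where $W\ge V+g(A)$ is an integer.

*Sets that are not of the form $P\cup A$ with $P\subseteq E$.* Suppose that $X$ contains a reserve item. Lower that item fully, and let $Y$ consist of the other $p$ reserve items. This gives $d(X)\ge W-g(A)\ge V$.

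Suppose that $X$ contains no reserve item and misses an item of $A$. Then $|X\cap E|\ge k+1$. Comparing with $p$ reserve items in the scenario $u$ gives $d(X)\ge(k+1)H-g(E\cup A)\ge V$.

*Sets $X=P\cup A$, where $P$ is a $k$-subset of $E$.* In (1), replacing an item of $Y\cap E$ by an unused reserve item increases $u(Y)$ and does not decrease $h(X\setminus Y)$. So $Y$ may be taken to consist of $A\setminus Q$ and reserve items, for an arbitrary $Q\subseteq A$. Writing $Z=P\cup Q$, we obtain
$$d(X)=\max_{Q\subseteq A}\bigl(h(Z)-u(Z)\bigr).$$
Since $w_iz-g_i=\psi(z)-B_i(z)$, every $z\in[0,1]^Z$ satisfies
$$\sum_{i\in Z}w_iz_i-u(Z)=V-\Bigl(r-\sum_{i\in Z}\psi(z_i)\Bigr)-\sum_{i\in Z}B_i(z_i).\tag{5}$$
If $z$ respects the budget, both subtracted terms are nonnegative.

Suppose that $P$ is not good. Choose $Q$ with $|Q|=j$ and $b(Z)=0$, and take $z_i=\zeta_i$ on $Z$. By (3), $r-\gamma/2\le\sum_{i\in Z}\psi(\zeta_i)\le r$. Hence $z$ respects the budget, and (5) gives $d(X)\ge V-\gamma/2$.

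Suppose that $P$ is good. Then every $Q\subseteq A$ satisfies
$$\bigl|\,\rho|Z|+\varepsilon b(Z)-r\,\bigr|\ge\varepsilon .$$
For $|Q|=j$ this holds because $b(Z)$ is a nonzero integer. For $|Q|\ne j$ the left side is at least $\rho-\delta\ge\delta\ge\varepsilon$. By (3),
$$\Bigl|\sum_{i\in Z}\psi(\zeta_i)-r\Bigr|\ge\varepsilon/2.$$
Now let $z$ respect the budget. Either $r-\sum_{i\in Z}\psi(z_i)\ge\varepsilon/4\ge\gamma$, or $|\psi(z_i)-\psi(\zeta_i)|\ge\varepsilon/(4m)$ for some $i\in Z$. In the latter case $B_i(z_i)\ge\gamma$ by (4). So (5) gives $d(X)\le V-\gamma$.

*Rounding.* We have shown that $d(X)\le V-\gamma$ if $X=P\cup A$ with $P$ good, and that $d(X)\ge V-\gamma/2$ for every other $X$. Replace each $u_i$ and $w_i$ by a rational number within $\gamma/(20n)$, keeping $w_i\ge0$. The admissible vectors $z$ do not depend on these data, so each $d(X)$ changes by at most $\gamma/10$. The rounded instance is computed in polynomial time. Its optimal value is at most $V-3\gamma/4$ if and only if a good set exists. □

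Theorems 1 and 2 together give the dichotomy.

**Corollary 1** *Let $\psi$ be a fixed piecewise polynomial budget function with finitely many pieces, rational coefficients and rational breakpoints. Then $\psi$-RRD is polynomially solvable if every piece is linear, and $\Sigma_2^p$-hard otherwise.*

Hardness at the second level of the hierarchy also excludes compact formulations, a point emphasized by Woeginger [16].

**Corollary 2** *Let $\psi$ be curved.*

*a. Unless $\Sigma_2^p=\mathrm{NP}$, no polynomial-time procedure maps an instance of $\psi$-RRD and a positive tolerance, given in binary, to a rational minimization MIP with the same optimal value up to that tolerance.*

*b. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm finds an optimal set, even with an NP oracle.*

**Proof.** For part a, apply the procedure to the rounded instance with tolerance $\gamma/10$. The GSS instance is positive exactly when the MIP has a solution of value at most $V-3\gamma/4$. This question is in NP.

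For part b, the GSS instance is positive exactly when the optimal set returned is $P\cup A$ with $P$ good. One oracle call checks this. □

The assumption in Theorem 1 that $\psi$ is fixed cannot be dropped, unless P = NP.

**Corollary 3** *If a polygonal $\psi$ is given in the input by its breakpoints, then $\psi$-RRD is $\Sigma_2^p$-complete.*

**Proof.** Membership follows from (1), since $h(Z)$ is the value of a linear program.

For hardness, carry out the construction for $z^2$ with $\eta=1/4$. No rounding is needed. Then replace $z^2$ by its piecewise linear interpolant $\hat\psi$ at $0$, $1$ and the points $\zeta_i$. Since $\hat\psi(z)\ge z^2$ and the slopes of $\hat\psi$ lie in $[0,2]$,
$$\hat\psi(z)-\hat\psi(\zeta_i)-2\zeta_i(z-\zeta_i)\ \ge\ (z-\zeta_i)^2\ \ge\ \tfrac14\bigl(\hat\psi(z)-\hat\psi(\zeta_i)\bigr)^2 .$$
Thus (3), (4) and (5) hold for $\hat\psi$ with the same item data, and the analysis is unchanged. □

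## 5 Total Loss, Fixed Budgets and Small Data

The proof of Theorem 2 uses a large $r$ and numbers with many digits. We now give a second construction, for the total loss problem and for power budgets, that yields NP-hardness without either.

Call an instance *free* if it consists of a set $N_0$ of $p$ items with $u_i\ge0$, together with $p$ dummy items with interval $[0,0]$. Every subset of $N_0$ extends to a member of $F$, and dummies contribute nothing to (1). We therefore identify solutions with subsets $X\subseteq N_0$. In (1) it is best to put all of $N_0\setminus X$ into $Y$, so
$$d(X)=u(N_0\setminus X)+\max_{Z\subseteq X}\bigl(h(Z)-u(Z)\bigr).\tag{6}$$

**Definition 4** An instance of *Sum Avoidance* consists of positive integers $a_1,\dots,a_m$ with total $\Lambda$, and integers $1\le s_0,t_0\le\Lambda$. A set $X\subseteq\{1,\dots,m\}$ is *avoiding* if $a(X)=s_0$ and no subset of $X$ has sum $t_0$. The question is whether an avoiding set exists.

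The second half of the next proof uses Sidon numbers to encode Vertex Cover, as Caprara et al. [6] did for a bilevel knapsack problem.

**Proposition 5** *Sum Avoidance is $\Sigma_2^p$-hard. It is NP-hard when $\Lambda$ is bounded by a polynomial in $m$.*

**Proof.** Take a GSS instance with $\alpha,\beta\ge0$. We may assume $0\le\theta\le\sum\alpha_i+\sum\beta_i$, since otherwise it is trivially positive. Let $b$ be the concatenation of the three blocks $\alpha,\beta,\alpha$, and let $M=1+\sum_ib_i$. For each index $i$, create the pair of numbers $M3^i$ and $M3^i+b_i$.

Divide the sum of any subset by $M$. The ternary digits of the quotient count the members taken from each pair, and the remainder is the sum of the terms $b_i$ taken. We specify the targets in this way.

- $s_0$ has digits 1, 2, 1 on the three blocks respectively, and remainder $\sum\alpha_i+\sum\beta_i$.
- $t_0$ has digits 1, 1, 0 on the three blocks respectively, and remainder $\theta$.

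A set of sum $s_0$ contains the whole second block and one member of each pair in the first block. The latter choice defines a vector $x\in\{0,1\}^k$. Every $x$ arises, by making the complementary choice in the third block. Such a set has a subset of sum $t_0$ exactly when $\alpha^Tx+\beta^Ty=\theta$ for some $y$. This proves the first statement.

For the second, take a Vertex Cover instance with vertices $1,\dots,\nu$ and bound $1\le k\le\nu$. Give vertex $v$ the odd *offset*
$$o_v=2\bigl((2\nu^2+1)v+v^2\bigr)+1,$$
and give edge $vv'$ the offset $-o_v-o_{v'}$. The sum $o_v+o_{v'}$ determines $v+v'$ and $v^2+v'^2$, and hence the pair $\{v,v'\}$. By sign and parity, the offsets of three of these objects sum to zero exactly when the objects are an edge and its two ends.

Let $L$ be the sum of the absolute values of all offsets, and let $B=2L+1$. For each vertex and each edge, create a *graph item* whose number is $B$ plus its offset. Let $\Lambda_0$ be the total of these numbers, and let $G=\Lambda_0+(k+4)B$. Add *fillers* with numbers $G-L,G-L+1,\dots,G+L$. Set
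$$t_0=3B,\qquad s_0=\Lambda-(G+kB).$$
The number of items and their total $\Lambda$ are polynomial in $\nu$.

Every filler exceeds $t_0$, and $B>L$. So the subsets of sum $t_0$ are exactly the triples formed by an edge and its ends.

A set has sum $s_0$ when its complement has sum $G+kB$. Such a complement contains exactly one filler, because $\Lambda_0<G$ and $2(G-L)>G+kB$. It then contains exactly $k$ graph items, because $2L<B$. Conversely, any $k$ graph items reach the sum $G+kB$ with a suitable filler.

Hence an avoiding set exists if and only if some $k$ graph items meet all the triples. An edge can be replaced by one of its ends, so this is equivalent to the existence of a vertex cover of size at most $k$. □

In the total loss model, the worst profit of $X$ is $\max\{l(X),u(X)-\Gamma\}$. The absolute robust problem therefore takes only two deterministic selections. The robust deviation problem is much harder.

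**Theorem 3** *Problem TL-RD is $\Sigma_2^p$-complete and strongly NP-hard.*

**Proof.** Here $h(Z)=\min\{\Gamma,w(Z)\}$, so membership follows from (1).

Given an instance of Sum Avoidance, let $\Gamma=5\Lambda+2$. Form a free instance on $N_0=\{1,\dots,m,f,f'\}$ with the following data.

| item | $u$ | $w$ |
|---|---|---|
| $i\le m$ | $a_i$ | $3a_i$ |
| $f$ | $\Gamma-t_0-2s_0-1$ | $\Gamma-3t_0$ |
| $f'$ | $\Gamma-2s_0$ | $\Gamma$ |

Both $u_f$ and $u_{f'}$ are at least $\Lambda+s_0+1$. By (6), so is $d(X)$ if $X$ misses $f$ or $f'$.

Otherwise write $X=X'\cup\{f,f'\}$ with $X'\subseteq\{1,\dots,m\}$, and let $s=a(X')$. For $Z\subseteq X$ put $t=a(Z\cap X')$. There are three cases for $h(Z)-u(Z)$.

- If $f,f'\notin Z$, it equals $2t$, and its maximum is $2s$.
- If $f'\in Z$, it is at most $2s_0$, with equality for $Z=\{f'\}$.
- If $f\in Z$ and $f'\notin Z$, it equals $2s_0+1-\max\{t-t_0,\ 2(t_0-t)\}$. This is $2s_0+1$ for $t=t_0$, and at most $2s_0$ otherwise.

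Let $\chi=1$ if $X'$ has a subset of sum $t_0$, and $\chi=0$ if not. Then
$$d(X)=\max\{\Lambda+s,\ \ \Lambda-s+2s_0+\chi\}.$$
This equals $\Lambda+s_0$ if $X'$ is avoiding, and is at least $\Lambda+s_0+1$ otherwise. All data are integers of size $O(\Lambda)$, so Proposition 5 gives both hardness statements. □

The same competition between two worst cases can be arranged for power budgets.

**Theorem 4** *Fix a rational $q>1$ and an integer $r\ge1$. For $\psi(z)=z^q$ and this value of $r$, problem $\psi$-RRD is $\Sigma_2^p$-hard and strongly NP-hard.*

**Proof.** First let $r=1$. Put $\omega=1-1/q$ and $\varphi(s)=s^\omega$. Hölder's inequality, with its case of equality, gives
$$h(Z)=\varphi\Bigl(\sum_{i\in Z}w_i^{1/\omega}\Bigr).$$

Take an instance of Sum Avoidance. Let $M=C\Lambda^2$, where $C\ge\max\{4,\,3^{1/\omega},\,3^{1/(1-\omega)}\}$ is an integer constant, and let $\lambda=\varphi'(M)$. Then
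$$\varphi'(s)\ge3\lambda\quad(0<s\le\Lambda),\qquad \varphi(M)\ge3\varphi(\Lambda).\tag{7}$$

Define
$$\Delta(t)=\varphi(M)+\lambda(t-t_0)-\varphi(M+t-t_0),\qquad \gamma=\frac{(1-\omega)\lambda}{4M}.$$
On $[3M/4,5M/4]$, the value $|\varphi''|$ is within a factor 2 of $(1-\omega)\lambda/M$. By Taylor's theorem, $\Delta(t_0)=0$ and
$$\gamma\le\Delta(t)\le\lambda/4\qquad\text{for all integers }0\le t\le\Lambda,\ t\ne t_0.\tag{8}$$

Form a free instance on $N_0=\{1,\dots,m,f\}$. For $i\le m$ let $w_i=\varphi(a_i)$ and $u_i=\lambda a_i$. Let
$$w_f=\varphi(M-t_0),\qquad u_f=\varphi(M)-\lambda t_0-\varphi(s_0)+\lambda s_0-\gamma .$$
Put $V=\lambda\Lambda+\varphi(s_0)-2\lambda s_0>0$. By (7) we have $\varphi(\Lambda)\ge3\lambda\Lambda$. Since also $\gamma\le\lambda$,
$$u_f-V-\gamma=\varphi(M)-2\varphi(s_0)-\lambda(t_0+\Lambda)+(3\lambda s_0-2\gamma)\ \ge\ \varphi(M)-3\varphi(\Lambda)\ \ge\ 0 .$$
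Hence $u_f>0$, and $d(X)\ge V+\gamma$ if $f\notin X$.

Now let $X=X'\cup\{f\}$ with $X'\subseteq\{1,\dots,m\}$, and let $s=a(X')$. By (7), $\varphi(t)-\lambda t$ increases on $[0,\Lambda]$. Separating the cases $f\notin Z$ and $f\in Z$ in (6) gives
$$d(X)=\max\Bigl\{\lambda\Lambda+\varphi(s)-2\lambda s,\ \ V+\lambda(s_0-s)+\gamma-\min_{Z\subseteq X'}\Delta(a(Z))\Bigr\}.$$

- If $s>s_0$, the first term is at least $V+\lambda$ by (7).
- If $s<s_0$, the second term is at least $V+\gamma$ by (8).
- If $s=s_0$, the first term is $V$. The second is $V+\gamma$ when $X'$ has a subset of sum $t_0$, and is at most $V$ otherwise.

Thus $d(X)=V$ if $X=X'\cup\{f\}$ with $X'$ avoiding, and $d(X)\ge V+\gamma$ for every other $X$.

For $r>1$, let $K=w(N_0)$ and $U=\max\{qK,\ (r-1)K+V+\gamma\}$. Add $r-1$ items with interval $[-K,U]$ and $r-1$ dummies, and increase $p$ by $r-1$. A solution that misses a new item has deviation at least $U$.

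For a solution that contains all new items, we claim that the deviation exceeds its former value by exactly $(r-1)K$. Lowering all new items fully attains this increase. For the upper bound, consider a set $Z$ in (6).

- If $Z$ omits a new item, then $h(Z)-u(Z)\le(r-2)K+K=(r-1)K$.
- If $Z$ contains them all, let $\xi=\sum(1-z_i^q)$, summed over the new items. Since $1-z^q\le q(1-z)$, these items contribute at most $(r-1)K-\xi U/q$. The old items have budget $1+\xi$, and dividing their $z_i$ by $1+\xi$ brings them within budget 1. So their loss exceeds its former maximum by at most $\xi K\le\xi U/q$.

This proves the claim, and the gap $\gamma$ is preserved.

All data, and also $1/\gamma$, are bounded by a polynomial in $\Lambda$. Round the data within $\gamma/(20n)$ to rationals whose common denominator is polynomial in $\Lambda$. As in Theorem 2, each deviation changes by at most $\gamma/10$. As the threshold, take a rational with the same denominator within $\gamma/10$ of $(r-1)K+V+\gamma/2$. Clearing denominators gives integer data polynomial in $\Lambda$, computed in time polynomial in $m$ and $\log\Lambda$. Both statements now follow from Proposition 5. □

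**Corollary 4** *Unless P = NP, the problems in Theorems 3 and 4 have no fully polynomial approximation scheme.*

**Proof.** Let $\Lambda$ be polynomially bounded. In both constructions the relative gap is then at least an inverse polynomial. A fully polynomial scheme would therefore produce an avoiding set whenever one exists. Whether a given set is avoiding can be checked in $O(m\Lambda)$ time by dynamic programming. □

## 6 Conclusions

Among fixed rational piecewise polynomial budget functions, and unless the polynomial hierarchy collapses, the polynomial solvability established in [17] extends exactly to the piecewise linear ones. For the others, even an efficiently constructible MIP is lost. For the budgets $\sum_iz_i^q\le r$ with rational $q>0$, the $O(n^3)$ algorithm of [17] applies when $q\le1$. Every $q>1$ gives a $\Sigma_2^p$-hard and strongly NP-hard problem, already for $r=1$.

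We do not know whether the degree of the polynomial in Theorem 1 can be made independent of $\psi$. It also remains open whether every curved budget function gives strong NP-hardness, and whether the hard cases admit a polynomial-time approximation scheme.
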